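# Inverting Dempster's Rule for Hierarchical Evidence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Shafer and Logan's algorithm turns evidence for and against the nodes of a tree into a degree of belief and a plausibility for each node. This article shows that, provided no item of evidence is conclusive, nothing is lost when only these numbers are kept. They determine the evidence, and Dempster's rule produces the mass function of greatest entropy that agrees with them. Maximum entropy is, moreover, the only rule for extending such numbers to nondogmatic belief functions that allows them to be pooled exactly. Among families of hypotheses that contain the singletons and are closed under complementation, an exact rule exists only for hierarchies, possibly with circularly ordered or unrestricted branchings. In an ordinary hierarchy the evidence can be recovered by local computations, which take linearly many arithmetic operations when the tree is binary.*

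## Introduction

Shafer and Logan [15] give an exact, linear-time algorithm for combining evidence for and against hypotheses that form a tree. Their algorithm builds on a technique of Barnett [2] and replaces an approximation due to Gordon and Shortliffe [9]. The combined belief function can have exponentially many focal elements, and the algorithm does not list them. It reports two numbers for each node, a degree of belief and a plausibility.

What does this report leave out? Suppose two clinics run the algorithm on independent evidence and keep only their reports. Can we still compute the report that the pooled evidence would have given? There is reason for doubt. Many belief functions usually share one report. And Gordon and Shortliffe's procedure is inexact precisely because it reduces each intermediate result to numbers on the tree.

In this article we show that the report leaves out nothing, and we explain why. We work on a finite frame with at least three elements. We assume that no evidence is conclusive, so that the belief functions being combined are *nondogmatic*: they give positive mass to the whole frame. There are four results.

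First, the belief function obtained from hierarchical evidence has the mass function of greatest Shannon entropy among all belief functions with the same report.

Second, this role of entropy is forced by Dempster's rule. Suppose we pool reports two at a time, by extending them to nondogmatic belief functions in any way we like, combining the extensions, and keeping the new report. Exactly one way of extending them makes this procedure exact, and it is maximum entropy.

Third, we determine all families of hypotheses for which either of these statements holds, assuming only that the report includes the plausibility of each singleton. The two statements hold for the same families. Those closed under complementation are the hierarchies in which each branching is plain, circularly ordered, or unrestricted.

Fourth, for an ordinary hierarchy we give local inequalities that describe all possible reports, and a local algorithm that recovers the evidence from its report.

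Recent work on Shafer and Logan's algorithm, such as that of Pinto Prieto and de Haan [13], concerns the forward computation. The closest work in the reverse direction is of two kinds. The canonical decomposition of Shafer [14] and Smets [16] recovers weights of evidence from a whole belief function. Lemmer and Kyburg [10] decide whether given intervals on the singletons come from some belief function. Neither addresses whether the intervals determine the evidence or can be pooled. The entropy we use is Nguyen's [12]. Dambreville [7] maximizes entropy for a different purpose, to define an alternative to Dempster's rule.

Section 1 fixes notation, and Section 2 formulates the pooling problem. Section 3 solves it. Section 4 gives the algorithm, and Section 5 describes the generalized hierarchies to which the solution applies.

## 1. The Mathematics of Weights and Entropy

Let $\Theta$ be a frame with $n\ge 3$ elements, and write $\bar A$ for the complement of $A$. A belief function is specified by a random non-empty subset $\mathbf S$ of $\Theta$. Its mass, belief, plausibility and commonality functions are

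$$m(A)=\Pr[\mathbf S=A],\quad \mathrm{Bel}(A)=\Pr[\mathbf S\subseteq A],\quad \mathrm{Pl}(A)=1-\mathrm{Bel}(\bar A),\quad Q(A)=\Pr[\mathbf S\supseteq A].$$

Sets of positive mass are *focal*. We write $\mathbf R$ for the complement of $\mathbf S$, the set of answers that are ruled out. It is always a proper subset of $\Theta$, possibly empty.

### 1.1. Dempster's rule and weights of evidence

The *orthogonal sum* $\mathrm{Bel}_1\oplus\mathrm{Bel}_2$ is obtained by intersecting independent random sets and conditioning on a non-empty intersection. On non-empty sets, its commonality function is proportional to $Q_1Q_2$.

Given a nondogmatic belief function and a proper subset $U$ of $\Theta$, put

$$g(U)=m(\bar U)/m(\Theta),\qquad T(U)=Q(\bar U)/m(\Theta).$$

Then $g(\emptyset)=T(\emptyset)=1$, and

$$T(U)=\sum_{V\subseteq U}g(V). \tag{1}$$

By Möbius inversion there are unique positive numbers $t(V)$, one for each non-empty proper subset $V$, such that

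$$T(U)=\prod_{\emptyset\ne V\subseteq U}t(V),\qquad\text{namely}\qquad \log t(U)=\sum_{V\subseteq U}(-1)^{|U-V|}\log T(V). \tag{2}$$

We call them the *factors* of the belief function. They form its canonical decomposition [14, 16], and $\log t(U)$ is the weight of evidence against $U$. The factors determine the belief function, and they multiply under Dempster's rule.

The *simple support function* of degree $s$ *against* $U$ gives mass $s$ to $\bar U$ and mass $1-s$ to $\Theta$. We always assume $0\le s<1$, and we say that this item of evidence is *active* when its random set is $\bar U$. It has $t(U)=1/(1-s)$, and all its other factors equal one.

### 1.2. Families of hypotheses

Let $\mathscr A$ be a family of non-empty proper subsets of $\Theta$, and put $\mathscr D=\{\bar A\mid A\in\mathscr A\}$. Except in the opening examples of Section 2, **we assume that $\mathscr D$ contains every singleton.**

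A *report* is the restriction to $\mathscr A$ of a nondogmatic belief function. It lists the probabilities $\Pr[D\subseteq\mathbf R]$ for $D$ in $\mathscr D$. By our assumption it tells us each $\mathrm{Pl}(\{\theta\})$. Any belief function that agrees with a report on $\mathscr A$ is an *extension* of that report.

We use two classes of nondogmatic belief functions.

- $\mathscr F$ consists of those whose factors equal one outside $\mathscr D$.
- $\mathscr E$ consists of the members of $\mathscr F$ whose factors are all at least one. These are the orthogonal sums of simple support functions against members of $\mathscr D$.

Both classes are closed under Dempster's rule.

We call $\mathscr A$ *crossing-closed* if

$$A,B\in\mathscr A,\quad A\cap B\ne\emptyset,\quad A\cup B\neq\Theta\qquad\text{imply}\qquad A\cap B\in\mathscr A .$$

Equivalently, the union of two intersecting members of $\mathscr D$ belongs to $\mathscr D$ unless it equals $\Theta$. In combinatorics such a family $\mathscr D$ is called a building set [8].

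### 1.3. Entropy

The *entropy* of a belief function is $H(m)=-\sum_S m(S)\log m(S)$. The extensions of a report form a compact convex set, and $H$ is strictly concave. So each report has a unique *maximum-entropy extension*.

Since $-x\log x$ has infinite slope at zero, a set that is focal for some extension is focal for the maximum-entropy extension. In particular, that extension is nondogmatic.

### 1.4. Hierarchies

It is convenient to forget the root of a diagnostic tree. If the root has only two daughters, they define the same dichotomy, and we merge the two edges at the root. We are left with a tree whose terminal nodes are the elements of $\Theta$ and whose interior nodes each have at least three neighbors.

Deleting an edge divides $\Theta$ into two *sides*. Deleting an interior node divides it into a partition $\mathscr P$ with at least three *blocks*, which we call a *branching*. The family $\mathscr A$ of all sides of edges is a *hierarchy*.

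For a hierarchy, $\mathscr D=\mathscr A$, and $\mathscr E$ is the class of belief functions studied in [15]. By the *evidence* we mean the total degree of support against each member of $\mathscr A$. Two sides are always nested, disjoint, or have union $\Theta$. So a hierarchy is crossing-closed.

## 2. The Problem of Pooling Reports

Degrees of belief for the nodes of a rooted tree, without plausibilities, cannot suffice for pooling. Let the nodes below $\Theta=\{1,2,3\}$ be $\{1,2\}$ and the singletons. Evidence against $\{1\}$ gives all four of them degree of belief zero, just as no evidence does. Yet it makes a difference when evidence against $\{2\}$ arrives.

When plausibilities are included, there are as many outputs as inputs. But this count does not guarantee that the inputs can be recovered, as the following non-hierarchical example shows.

Let $\Theta$ consist of the ten strings of four binary digits that do not have exactly two ones. Let $Y$ be the set of strings with at most one 1, and let $A_i$ be the set whose $i$th digit is 1. Combine support $1/5$ for each $A_i$, support $4/5$ for $Y$, and support $387/512$ for $\bar Y$.

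Weight each collection of active items by the product of their odds, which are $1/4$, $4$ and $387/125$. Separating the cases in which $Y$ is active and inactive, we find that the consistent collections have total weight

$$4\cdot 2+\tfrac{512}{125}\left(\tfrac54\right)^4=8+10=18 .$$

In the same way,

$$\mathrm{Pl}(Y)=\tfrac{8+2}{18},\qquad \mathrm{Pl}(\bar Y)=\tfrac{0+10}{18},\qquad \mathrm{Pl}(A_i)=\tfrac{5+10}{18},\qquad \mathrm{Pl}(\bar A_i)=\tfrac{7+8}{18}.$$

Interchanging the digits 0 and 1 exchanges each of these hypotheses with its complement. It changes the evidence, but it changes none of their degrees of belief or plausibilities.

We want more than the recovery of evidence. We want to pool any reports, including those of experts who supply intervals directly. An *extension rule* assigns to each report $b$ a nondogmatic extension $\mathrm{Ext}(b)$. No continuity or symmetry is required. Given such a rule, define

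$$b*b'=\text{the report of }\mathrm{Ext}(b)\oplus\mathrm{Ext}(b').$$

The rule is *exact* if, for all reports $b_1,\dots,b_k$,

$$(\cdots(b_1*b_2)*\cdots)*b_k=\text{the report of }\mathrm{Ext}(b_1)\oplus\cdots\oplus\mathrm{Ext}(b_k).$$

Thus a rule is exact when it does no harm to discard everything but the report after each step.

**Lemma 2.1.** *Suppose $U$ is a proper subset of $\Theta$ that either belongs to $\mathscr D$ or is the union of two intersecting members of $\mathscr D$. Then a simple support function against $U$ is the only extension of its report.*

**Proof.** Let $s$ be its degree. For any extension, $\Pr[\theta\in\mathbf R]$ is $s$ if $\theta\in U$ and zero otherwise. Also $\Pr[D\subseteq\mathbf R]=s$ for every member $D$ of $\mathscr D$ inside $U$. For $\theta$ in such a $D$, the events $\theta\in\mathbf R$ and $D\subseteq\mathbf R$ therefore coincide with probability one. By the hypothesis on $U$, all the events $\theta\in\mathbf R$ with $\theta\in U$ then coincide. So $\mathbf R$ equals $U$ with probability $s$ and is otherwise empty. □

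**Lemma 2.2.** *An extension rule is exact if and only if its range is closed under Dempster's rule.*

**Proof.** If the range is closed, then $\mathrm{Ext}(b*b')=\mathrm{Ext}(b)\oplus\mathrm{Ext}(b')$, because the range contains only one belief function with a given report. Exactness follows by induction.

Conversely, suppose the rule is exact. Put $\mathrm{Bel}=\mathrm{Ext}(b)\oplus\mathrm{Ext}(b')$ and $\mathrm{Bel}'=\mathrm{Ext}(b*b')$. Fix a non-empty proper subset $C$ of $\Theta$. Consider the simple support functions of degree $s$ against the singletons outside $C$. Let $c_1,\dots,c_k$ be their reports, and let $\mathrm{Bel}_s$ be their orthogonal sum. By Lemma 2.1, $\mathrm{Bel}_s=\bigoplus_i\mathrm{Ext}(c_i)$.

Apply exactness to the sequences $b,b',c_1,\dots,c_k$ and $b*b',c_1,\dots,c_k$. We find that $\mathrm{Bel}\oplus\mathrm{Bel}_s$ and $\mathrm{Bel}'\oplus\mathrm{Bel}_s$ have the same report. So they give the same plausibility to each $\theta$ in $C$. Letting $s$ tend to one, we obtain

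$$\mathrm{Pl}(\{\theta\})/\mathrm{Pl}(C)=\mathrm{Pl}'(\{\theta\})/\mathrm{Pl}'(C).$$

The numerators are equal and positive, so $\mathrm{Pl}(C)=\mathrm{Pl}'(C)$. Hence $\mathrm{Bel}=\mathrm{Bel}'$, which is in the range. □

Together, these lemmas show that the range of an exact rule contains $\mathscr E$.

## 3. The Interaction of Dempster's Rule with Entropy

We first show that maximum entropy is exact for crossing-closed families. We then show that no other rule is exact for them, and that no rule is exact for other families.

### 3.1. Maximum entropy is exact

In this subsection and the next, $\mathscr A$ is crossing-closed.

The *components* of a proper subset $U$ of $\Theta$ are the maximal members of $\mathscr D$ inside $U$. They cover $U$ because $\mathscr D$ contains the singletons. They are disjoint because $\mathscr A$ is crossing-closed. Each member of $\mathscr D$ inside $U$ lies in exactly one of them.

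Call a function $f$ on the proper subsets of $\Theta$ *multiplicative* if $f(U)$ is always the product of the values of $f$ on the components of $U$. In particular, $f(\emptyset)=1$.

Suppose $U$ is the disjoint union of $U_1,\dots,U_k$, and each member of $\mathscr D$ inside $U$ lies in some $U_i$. Then the components of $U$ are those of the $U_i$ taken together. So for multiplicative $f$,

$$f(U)=f(U_1)\cdots f(U_k). \tag{3}$$

**Lemma 3.1.** *If real functions $g$ and $T$ are related by (1), then $g$ is multiplicative if and only if $T$ is. A nondogmatic belief function belongs to $\mathscr F$ if and only if its function $g$ is multiplicative.*

**Proof.** We have $T(\emptyset)=g(\emptyset)$. Let $U$ have components $D_1,\dots,D_k$ with $k\ge2$, and suppose the product formula for $g$ holds on all proper subsets of $U$. In the expansion

$$\prod_iT(D_i)=\sum_{V\subseteq U}\ \prod_i g(V\cap D_i),$$

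the term for each $V\ne U$ then equals $g(V)$. Hence

$$T(U)-\prod_iT(D_i)=g(U)-\prod_ig(D_i).$$

The first assertion follows by induction on $|U|$.

If the factors equal one outside $\mathscr D$, then $T$ is multiplicative by (2). Conversely, suppose $T$ is multiplicative. Working from small sets to large, choose positive numbers $t'(D)$ so that

$$T(U)=\prod\{t'(D)\mid D\in\mathscr D,\ D\subseteq U\}$$

for every $U$ in $\mathscr D$. Both sides are multiplicative, so the equation holds for every proper subset $U$. By the uniqueness in (2), the factors equal one outside $\mathscr D$. □

The factorization of $g$ is a finite counterpart of a fact in stochastic geometry. Baddeley, van Lieshout and Møller [1] showed that Poisson cluster processes with bounded clusters have densities that factor over connected components.

Let $L$ be the linear space of functions of $U$ spanned by the constant function and the indicators $1[D\subseteq U]$, $D\in\mathscr D$. Two belief functions agree on $\mathscr A$ if and only if they give $f(\mathbf R)$ the same expected value for every $f$ in $L$. Let $c_D(U)$ equal one if $D$ is a component of $U$, and zero otherwise.

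**Lemma 3.2.** *The constant function and the functions $c_D$, $D\in\mathscr D$, span $L$.*

**Proof.** For each $D$ in $\mathscr D$,

$$1[D\subseteq U]=\sum\{c_E(U)\mid E\in\mathscr D,\ E\supseteq D\}.$$

This system is triangular with ones on the diagonal, so it can be solved for the $c_E$. □

**Lemma 3.3.** *The maximum-entropy extensions of reports are exactly the members of $\mathscr F$.*

**Proof.** Let $m$ belong to a member of $\mathscr F$, and let $m'$ belong to any extension of its report. By Lemma 3.2, each $c_D(\mathbf R)$ has the same expected value under $m$ and $m'$. If $g(D)=0$, this expected value is zero by Lemma 3.1. Therefore, whenever $\bar U$ is focal for either function, $m(\bar U)$ is positive and

$$\log m(\bar U)=\log m(\Theta)+\sum_{D\in\mathscr D,\ g(D)>0}c_D(U)\log g(D). \tag{4}$$

The right side belongs to $L$. Hence $\sum m\log m=\sum m'\log m$, and

$$H(m)-H(m')=\sum m'\log(m'/m)\ge0 .$$

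Conversely, let $m$ be the maximum-entropy extension of a report. Let $u$ be the uniform mass function on the non-empty subsets. Let $m_\varepsilon$ be the maximum-entropy extension of the report of $(1-\varepsilon)m+\varepsilon u$.

Every non-empty set is focal for $m_\varepsilon$. So by the method of Lagrange multipliers, the function $U\mapsto\log m_\varepsilon(\bar U)$ belongs to $L$. By Lemma 3.2, the corresponding function $g_\varepsilon$ is multiplicative.

As $\varepsilon$ tends to zero, any limit point of $m_\varepsilon$ has the same report as $m$ and entropy at least $H(m)$. It therefore equals $m$. Since $m(\Theta)>0$, the function $g$ is the limit of the $g_\varepsilon$, and so is multiplicative. Now apply Lemma 3.1. □

Since $\mathscr F$ is closed under Dempster's rule, Lemmas 2.2 and 3.3 show that the maximum-entropy rule is exact.

### 3.2. No other rule is exact

An exact rule must agree with maximum entropy on the reports of members of $\mathscr E$. But there are other reports. To reach them we will add a large amount of evidence, and we need a bound that does not deteriorate as we do so. The following lemma is a nonlinear relative of the uniform bound on weighted least-squares projections [17].

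**Lemma 3.4.** *Let $L$ be any linear space of functions on a finite set $X$, and let $K\ge1$. There is a constant $C$, depending only on $L$ and $K$, with the following property. If positive functions $q,p,p'$ on $X$ satisfy*

$$K^{-1}\le p/q\le K,\qquad \log(p'/q)\in L,\qquad \sum_{x}\bigl(p'(x)-p(x)\bigr)f(x)=0\ \text{ for all } f\in L,$$

*then $|\log(p'/q)|\le C$.*

**Proof.** Otherwise there is a sequence of such triples for which $v_k=\log(p'_k/q_k)$ is unbounded. Pass to a subsequence along which each coordinate $v_k(x)$ is bounded, tends to $+\infty$, or tends to $-\infty$. Let $X_0$ be the set of bounded coordinates. We may arrange that $X_0\neq X$.

The restriction map from $L$ onto $L|_{X_0}$ has a linear right inverse. So there is a bounded sequence $u_k$ in $L$ that agrees with $v_k$ on $X_0$. The function $f_k=v_k-u_k$ belongs to $L$ and vanishes on $X_0$.

For large $k$, both $f_k$ and $p'_k-p_k=q_k(e^{v_k}-p_k/q_k)$ are nonzero and have the sign of $v_k$ at every point outside $X_0$. Hence $\sum(p'_k-p_k)f_k>0$, a contradiction. □

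**Lemma 3.5.** *Every exact extension rule is the maximum-entropy rule.*

**Proof.** Let Bel, with mass function $m$, be in the range of an exact rule. By Lemma 3.3 it suffices to show that $\mathrm{Bel}\in\mathscr F$.

For $M\ge2$, let $\mathrm{Bel}_M$ be the member of $\mathscr E$ with $t(D)=M$ for every $D$ in $\mathscr D$. Write $q$ and $Q_M$ for its mass and commonality functions. For every non-empty $S$,

$$q(S)\ge2^{-n}Q_M(S)>0. \tag{5}$$

Indeed, the random set contains $S$ just when all items of evidence against sets meeting $S$ are inactive. Given this, the items against the singletons outside $S$ are still independent, and each is active with probability at least $\frac12$. If they are all active, the random set equals $S$.

Let $p$ be the mass function of $\mathrm{Bel}\oplus\mathrm{Bel}_M$. Before normalization, its value at $S$ is

$$\sum\{m(S_1)q(S_2)\mid S_1\cap S_2=S\},$$

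which lies between $m(\Theta)q(S)$ and $Q_M(S)$. The normalizing divisor lies between $m(\Theta)$ and one. So (5) gives

$$m(\Theta)\le p/q\le 2^n/m(\Theta).$$

Let $p'$ be the maximum-entropy extension of the report of $p$. It is positive on every non-empty set and belongs to $\mathscr F$. By (4), both $\log p'$ and $\log q$, regarded as functions of $U=\bar S$, belong to $L$. Lemma 3.4 now gives $|\log(p'/q)|\le C$, where $C$ does not depend on $M$.

It follows that the functions $\log T$ for $p'$ and $q$ differ by at most $2C$. By (2), the factors $t'$ of $p'$ satisfy

$$|\log t'(D)-\log M|\le2^{n+1}C\qquad(D\in\mathscr D).$$

For large $M$, therefore, $p'$ belongs to $\mathscr E$, and hence to the range of the rule.

But $p$ is also in the range, by Lemma 2.2, and it has the same report. So $p=p'$, and $\mathrm{Bel}\oplus\mathrm{Bel}_M\in\mathscr F$. Since factors multiply, $\mathrm{Bel}\in\mathscr F$. □

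### 3.3. Other families

We now suppose that $\mathscr A$ is not crossing-closed. Fix intersecting members $D$ and $D'$ of $\mathscr D$ whose union $U$ is neither $\Theta$ nor a member of $\mathscr D$. Put $N=|\mathscr D|$.

**Lemma 3.6.** *There is no exact extension rule.*

**Proof.** By Lemmas 2.1 and 2.2, the range of an exact rule would contain every belief function whose factors exceed one on $\mathscr D\cup\{U\}$ and equal one elsewhere. Distinct members of the range have distinct reports. So the passage from factors to reports would be a continuous injection of $(1,\infty)^{N+1}$ into $\mathbb R^N$. By invariance of domain, no such injection exists. □

**Lemma 3.7.** *For almost every choice of degrees of support in $[0,1)^N$ against the members of $\mathscr D$, their orthogonal sum is not the maximum-entropy extension of its report.*

**Proof.** Let $\mathscr D_U$ consist of $\emptyset$ and the members of $\mathscr D$ inside $U$. Working from large sets to small, define integers $k(E)$ for $E$ in $\mathscr D_U$ by

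$$\sum\{k(E)\mid E\in\mathscr D_U,\ E\supseteq F\}=1\qquad(F\in\mathscr D_U). \tag{6}$$

Suppose we add $\varepsilon$ to the mass of $\bar U$ and subtract $\varepsilon k(E)$ from the mass of each $\bar E$. By (6), this changes neither the total mass nor the report.

When all the degrees of support are positive, every non-empty set is focal. If the entropy is then maximal, its derivative along this perturbation vanishes, and so

$$m(\bar U)\prod_{k(E)<0}m(\bar E)^{-k(E)}=\prod_{k(E)>0}m(\bar E)^{k(E)}. \tag{7}$$

Both sides are rational functions of the degrees of support, defined throughout $[0,1)^N$. It therefore suffices to find one point where (7) fails.

Choose $\theta$ in $D\cap D'$. By (6) with $F=\{\theta\}$, some $E$ containing $\theta$ has $k(E)\ne0$. Let $E_0$ be a minimal such set. Put support zero against every $E$ in $\mathscr D$ with $\theta\in E\subseteq E_0$, and support $\frac12$ against the other members of $\mathscr D$.

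Then $m(\bar E_0)=0$, since $\theta$ cannot be ruled out without ruling out something outside $E_0$. By minimality, every other $E$ with $k(E)\neq0$ is empty or has positive support against it, so $m(\bar E)>0$.

Finally, $E_0\ne U$, so one of $D$ and $D'$ is not contained in $E_0$. That set and the singletons in $U-\{\theta\}$ have positive support against them, and their union is $U$. Hence $m(\bar U)>0$. Exactly one side of (7) is therefore zero. □

We can now collect Lemmas 2.2, 3.3, 3.5, 3.6 and 3.7.

**Theorem 3.8.** *Suppose $\mathscr A$ is a family of non-empty proper subsets of $\Theta$ that contains the complement of every singleton. The following conditions are equivalent.*

(a) *$\mathscr A$ is crossing-closed.*

(b) *Every orthogonal sum of nondogmatic simple support functions focused on members of $\mathscr A$ is the maximum-entropy extension of its report.*

(c) *There is an exact extension rule.*

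*When they hold, maximum entropy is the only exact extension rule, and its range is $\mathscr F$. In particular, a member of $\mathscr F$ and all its factors are determined by its report.*

## 4. Inverting Dempster's Rule

We now take $\mathscr A$ to be a hierarchy. Theorem 3.8 says that we can recover the evidence by maximizing a function of $2^n-1$ masses. In this section we replace that problem by one small problem for each branching.

Suppose $A\in\mathscr A$. Unless $\bar A$ is a singleton, $A$ is a block of exactly one branching. Unless $A$ is a singleton, $\bar A$ is a block of exactly one branching, and we call the remaining blocks of that branching the *parts* of $A$. Every member of $\mathscr A$ properly contained in $A$ lies in one of its parts.

Given any real function $b$ on $\mathscr A$, put

$$\gamma(A)=1-b(A)-b(\bar A),\qquad \gamma(\mathscr P)=1-\sum_{P\in\mathscr P}b(P).$$

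If $b$ is a report, then $\gamma(A)=\mathrm{Pl}(A)-\mathrm{Bel}(A)$ is the probability that $\mathbf S$ meets both $A$ and $\bar A$. Similarly, $\gamma(\mathscr P)$ is the probability that $\mathbf S$ meets at least two blocks of $\mathscr P$. Since $\mathbf S$ meets all the blocks with positive probability, a report satisfies

$$b(\{\theta\})\ge0,\qquad 0<\gamma(P)\le\gamma(\mathscr P),\qquad \sum_{P\in\mathscr P}\gamma(P)>2\gamma(\mathscr P) \tag{8}$$

for every $\theta$, every branching $\mathscr P$, and every block $P$ of $\mathscr P$. Our algorithm accepts any $b$ that satisfies (8).

### 4.1. First stage

We use a standard argument about exponential families. Chen, Dempster and Liu [5] treat the analogous problem in which the number of events that occur is fixed.

**Lemma 4.1.** *Suppose $d\ge3$, and $y_1,\dots,y_d$ in $(0,1]$ have sum greater than two. There are unique $\pi_1,\dots,\pi_d$ in $(0,1]$ such that, for independent events with these probabilities, $y_i$ is the probability of the $i$th event given that at least two occur.*

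**Proof.** Since $d\geq3$ and the $\pi_i$ are positive, we must have $\pi_i=1$ exactly when $y_i=1$. Suppose this happens for $j$ indices, and discard them. If no index remains, we are done.

Otherwise the remaining indicators are conditioned to lie in

$$X=\Bigl\{x\in\{0,1\}^{d-j}\Bigm|\sum x_i\ge2-j\Bigr\}.$$

The convex hull of $X$ is $\{x\in[0,1]^{d-j}\mid\sum x_i\ge2-j\}$, and the remaining vector $y$ lies in its interior. So the function

$$\lambda\mapsto\log\sum_{x\in X}\exp\bigl(\lambda\cdot(x-y)\bigr) \tag{9}$$

is strictly convex and tends to infinity with $|\lambda|$. It has exactly one stationary point. With $\lambda_i=\log(\pi_i/(1-\pi_i))$, stationarity is the required condition. □

When $d=3$, the conditional probability that all three events occur is $y_1+y_2+y_3-2$. The conditional probability that the $i$th fails is $1-y_i$. These are in the proportion $\pi_i:(1-\pi_i)$, so

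$$\pi_i=\frac{y_1+y_2+y_3-2}{y_1+y_2+y_3-1-y_i}. \tag{10}$$

In the first stage we apply Lemma 4.1 to each branching $\mathscr P$, with $y_P=\gamma(P)/\gamma(\mathscr P)$. This gives a number $\pi(P)$ for each block. For the complement of a singleton we set

$$\pi(\Theta-\{\theta\})=\frac{\gamma(\{\theta\})}{\gamma(\{\theta\})+b(\{\theta\})}. \tag{11}$$

We now have a number $\pi(A)$ in $(0,1]$ for every $A$ in $\mathscr A$.

### 4.2. Second stage

In the second stage we compute

$$t(A)=\begin{cases}1/\pi(A), & \text{if $A$ is a singleton},\\[4pt] \Bigl(1-\prod_{P}\bigl(1-\pi(P)\bigr)\Bigr)\Big/\pi(A), & \text{otherwise},\end{cases} \tag{12}$$

where the product is over the parts of $A$. These numbers are the output.

### 4.3. Justification of the algorithm

**Lemma 4.2.** *Given a member of $\mathscr F$, put $\pi(A)=1-g(A)/T(A)$ for $A$ in $\mathscr A$. These are the numbers that the first stage computes from its report, and its factors are given by (12). Moreover, every function from $\mathscr A$ to $(0,1]$ arises in this way.*

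**Proof.** Since $g(A)\ge0$ and $T(A)-g(A)\ge g(\emptyset)=1$, we have $0<\pi(A)\le1$.

Consider a branching $\mathscr P$. Each member of $\mathscr A$ either lies in one block or contains all the blocks but one. So if $S$ meets at least two blocks, every member of $\mathscr A$ inside $\bar S$ lies in one block. By (3),

$$m(S)=m(\Theta)\prod_{P\in\mathscr P}g(P-S).$$

Let $J$ be a set of at least two blocks. Summing over the sets $S$ that meet exactly these blocks gives

$$m(\Theta)\prod_{P\in J}\bigl(T(P)-g(P)\bigr)\prod_{P\notin J}g(P).$$

As $J$ varies, this is proportional to $\prod_{P\in J}\pi(P)\prod_{P\notin J}(1-\pi(P))$. Hence the $\pi(P)$ solve the problem of Lemma 4.1 with $y_P=\gamma(P)/\gamma(\mathscr P)$.

For $A=\Theta-\{\theta\}$ we have $b(\{\theta\})=m(\Theta)g(A)$ and $\gamma(\{\theta\})+b(\{\theta\})=Q(\{\theta\})=m(\Theta)T(A)$. This gives (11).

If $A$ is a singleton, then $T(A)=t(A)$ and $T(A)-g(A)=1$. Otherwise we apply (3) to the proper subsets of $A$ and obtain, with products over the parts of $A$,

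$$T(A)=t(A)\prod_PT(P),\qquad T(A)-g(A)=\prod_PT(P)-\prod_Pg(P).$$

In both cases, division gives (12).

Finally, let any function $\pi$ from $\mathscr A$ to $(0,1]$ be given. Define positive numbers $t(A)$ by (12), put $t=1$ outside $\mathscr A$, and define $T$ and $g$ by (2) and (1). By Lemma 3.1, $g$ is multiplicative. The calculation in the preceding paragraph did not use the sign of $g$. So it shows, by induction on $|A|$, that $1-g(A)/T(A)=\pi(A)$. Thus $g$ is nonnegative on $\mathscr A$, and hence everywhere. Normalizing $g$ gives the required member of $\mathscr F$. □

**Theorem 4.3.** *Let $\mathscr A$ be a hierarchy. A real function $b$ on $\mathscr A$ is the restriction of a nondogmatic belief function if and only if it satisfies (8). In that case the algorithm computes the factors of its maximum-entropy extension. Further, $b$ is the report of a member of $\mathscr E$ if and only if every $t(A)\ge1$, and then the degree of support against $A$ is $1-1/t(A)$.*

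**Proof.** We have seen that (8) is necessary. Suppose it holds, and let $\pi$ be the result of the first stage. By Lemma 4.2, $\pi$ comes from a member of $\mathscr F$ whose factors are given by (12). Let $b'$ be its report, and define $\gamma'$ accordingly. By Lemma 4.2 again,

$$\frac{\gamma'(P)}{\gamma'(\mathscr P)}=\frac{\gamma(P)}{\gamma(\mathscr P)}\quad(P\in\mathscr P),\qquad \frac{b'(\{\theta\})}{\gamma'(\{\theta\})}=\frac{b(\{\theta\})}{\gamma(\{\theta\})}.$$

The tree is connected, and $\gamma$ and $\gamma'$ each take the same value on the two sides of an edge. So there is one constant $\kappa$ such that $\gamma'=\kappa\gamma$ on all edges and branchings, and $b'=\kappa b$ on the singletons.

If $A$ is not a singleton and $\mathscr P$ consists of $\bar A$ and the parts of $A$, then by the definition of $\gamma$,

$$b(A)=\gamma(\mathscr P)-\gamma(A)+\sum_{P\text{ a part of }A}b(P). \tag{13}$$

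The same holds for $b'$. By induction, $b'=\kappa b$ on all of $\mathscr A$. Then $1=b'(A)+b'(\bar A)+\gamma'(A)=\kappa$, so $b'=b$.

The remaining assertions follow from Lemma 3.3, since a report has only one extension in $\mathscr F$. □

### 4.4. Miscellaneous comments

(1) Take $\Theta=\{1,2,3\}$, with support $0.99$ against $\{1\}$ and against $\{2\}$, and $0.8$ against $\{3\}$. These are the numbers with which Shafer and Logan show that Gordon and Shortliffe's approximation can fail. The report gives $y=(208,208,398)/406$, and (10) returns $\pi=(0.01,0.01,0.2)$. By (12), we recover the three degrees of support. The numerator in (10) is only $2/406$ here, which shows that rounding a report can matter a great deal. Our results concern exact reports.

(2) To pool two reports, we compute their factors and multiply them. We then solve (12) for the $\pi(A)$, working from small sets to large. These give all the ratios used in the proof of Theorem 4.3, and (13) and a normalization give the new report. The operation is commutative and associative. It remains valid when some factors are less than one.

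(3) When the tree has one interior node, (8) concerns only intervals on the singletons. It is then the nondogmatic case of the existence problem solved by Lemmer and Kyburg [10]. Even there, Theorem 3.8 adds that just one way of choosing the belief functions permits exact pooling.

### 4.5. Complexity analysis

At a branching with $d$ blocks, the $d$ products in (12) each omit one block. All of them can be found in $O(d)$ operations from running products taken in both directions. So apart from the applications of Lemma 4.1, the algorithm uses $O(n)$ arithmetic operations.

If the diagnostic tree is binary, every branching has three blocks and (10) applies. The whole inversion then takes $O(n)$ arithmetic operations.

A branching with $d>3$ blocks calls for a numerical minimization of the strictly convex function (9), in at most $d$ variables. The sum in (9) is a product with at most $d+1$ terms removed, so the function and its gradient can be evaluated in $O(d)$ operations. The minimizations at different branchings are independent of one another.

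## 5. Generalizations

Theorem 3.8 tells us exactly how far the hierarchy can be relaxed when evidence is allowed both for and against each hypothesis.

Take a tree as in Section 1.4, and label each branching *plain*, *circular*, or *unrestricted*. Arrange the blocks of each circular branching in a circle. Form the family consisting of

- the sides of the edges,
- the unions of consecutive blocks at each circular branching, and
- all unions of blocks at each unrestricted branching,

always omitting $\emptyset$ and $\Theta$. We call this family a *generalized hierarchy*.

In a rooted tree, a circular branching below the root is a set of daughters in linear order, such as the stages of a disease, with evidence allowed for and against any interval. An unrestricted branching accommodates any nondogmatic belief function whose focal elements are unions of its blocks, as in Section 5 of [15]. For such a function, $T(U)$ depends only on the blocks inside $U$, so by (2) its factors equal one except on unions of blocks.

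Say that $A$ and $B$ *cross* if the four sets $A\cap B$, $A\cap\bar B$, $\bar A\cap B$ and $\bar A\cap\bar B$ are non-empty. We use the following known representation theorem, which belongs to the decomposition theory of Cunningham and Edmonds [6]. See de Montgolfier [11], or the statements in [3, Theorem 3] and [4, Theorem 5.3].

> Suppose a family of non-empty proper subsets of $\Theta$ contains the singletons, is closed under complementation, and contains all four intersections whenever two of its members cross. Then it is a generalized hierarchy.

**Theorem 5.1.** *Suppose $\mathscr A$ contains the singletons and is closed under complementation. Then the equivalent conditions of Theorem 3.8 hold if and only if $\mathscr A$ is a generalized hierarchy.*

**Proof.** If $\mathscr A$ is crossing-closed and closed under complementation, it contains all four intersections of any two crossing members. The representation theorem then applies.

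Conversely, let $A$ and $B$ belong to a generalized hierarchy, with $A\cap B\ne\emptyset$ and $A\cup B\ne\Theta$. If they are nested, then $A\cap B\in\mathscr A$. Otherwise they cross.

Unions of blocks at two different branchings cannot cross. Indeed, after taking complements if necessary, each omits the block that leads toward the other branching, and the two are then disjoint. So $A$ and $B$ come from the same branching, which cannot be plain.

If it is unrestricted, then $A\cap B\in\mathscr A$. If it is circular, then $A$ and $B$ are arcs that meet and do not cover the circle, so their intersection is an arc and again belongs to $\mathscr A$. □

Thus a small departure from the tree can be enough to destroy both properties. On five answers, take the singletons, the sets $\{1,2\}$ and $\{2,3\}$, and the complements of all these. This family admits no exact extension rule, and Dempster's rule almost never maximizes entropy on it.

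We have not characterized the families with the weaker property that the report of a member of $\mathscr E$ determines its evidence. Theorem 3.8 shows that crossing-closed families containing the complements of the singletons have this property. The ten-element example of Section 2 shows that closure under complementation alone does not ensure it.
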